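\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\qed\par\medskip}
\newcommand{\oW}{\overline{W}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rp}{R_{\mathrm{p}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Gr}{G^{\mathrm{r}}}
\newcommand{\Gx}{G^{\mathrm{x}}}
\newcommand{\Fr}{F^{\mathrm{r}}}
\newcommand{\Fx}{F^{\mathrm{x}}}
\newcommand{\Fsp}{F^{\mathrm{sp}}}
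\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Universally Attainable Information Exponents Beyond Random Coding
for the Broadcast Channels with Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
For finite memoryless broadcast channels with confidential messages, we
construct a channel-independent code with a uniform dummy message of
rate $R$. On every channel it attains the random coding error and
information exponents of constant composition codes. Its information
exponent is strictly larger at high $R$ whenever the eavesdropper's
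transition probabilities are positive. When $R$ exceeds the logarithm of
the size of her alphabet, the leakage is exactly zero on all channels at
once. We also give a converse for universally reliable codes of the same
composition. Under nondegeneracy conditions, it matches our information
exponent when $R$ is slightly above the eavesdropper's mutual information.
\end{abstract}

\section{Introduction}\label{sec1}
In the broadcast channel with confidential messages (BCC) of Csisz\'ar
and K\"orner \cite{ck78}, Alice sends a common message to Bob and Eve,
together with a secret message that Bob must decode and Eve must not
learn. Without the common message it is the wiretap channel
\cite{wyner}. Alice protects the secret by adding a random dummy message
of some rate $R$. The exponential rate at which Eve's information decays
is called the information exponent.

A code is universal if it is chosen without knowledge of the channel.
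K\"orner and Sgarro \cite{ks} found universal codes for the problem
without secrecy, the broadcast channel with degraded message sets (BCD).
Hayashi and Matsumoto \cite{hm11} combined those codes with hashing and
obtained universally attainable error exponents, an information exponent
and an equivocation rate for the BCC. They left two questions open: to
improve their information exponent, which is below the non-universal one
of \cite{h11}, and to bound it from above.

They later found a larger universal exponent \cite{hm16}. For a known
wiretap channel, Bastani Parizi, Telatar and Merhav \cite{ptm} determined
the exact information exponents of the i.i.d.\ and constant composition
random codes, and showed that neither dominates the other. Averbuch and
Merhav \cite{am} determined the exact random coding error exponents for
the BCD. None of the information exponents above exceeds $R$.
Improvements on random coding are known for related problems: Watanabe
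\cite{watanabe} derived an expurgated exponent for linear privacy
amplification of binary sources, and He, Pradhan and Winter \cite{hpw}
improved the soft covering exponent of a given channel at high rates.

In this paper we pass the random coding exponent with one code for all
discrete memoryless channels on given finite alphabets. The results are
as follows.
\begin{itemize}
\item The code uses a uniform dummy message of rate $R$ and attains the
error exponents of \cite{am} (Theorem \ref{thm:main}). Its information
exponent is at least those of \cite{hm11,hm16} and, in the wiretap case,
the constant composition exponent of \cite{ptm}. It is strictly larger at
high $R$ when Eve's channel has positive entries (Proposition
\ref{prop:compare}), and it can be arbitrarily large at fixed $R$.
\item If $R>\log|\cZ|$, where $\cZ$ is Eve's alphabet, the code leaks
exactly nothing, whatever her channel is (Corollary \ref{cor:zero}).
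\item A variant that caps the error exponents at $\theta$ also reaches
the exponent of \cite{h11} up to a loss of at most $\theta$.
\item We bound the information exponent and the equivocation of all
universally reliable codes of a given composition, in the sense of
Definition \ref{def:regular}. No ordering of the two channels and no limit
on Alice's randomness is assumed. The bound on the equivocation is
tight. Under the conditions of Theorem \ref{thm:tight}, the bound on the
exponent is tight in an interval of $R$ above Eve's mutual information.
\end{itemize}

Our method is to make the subcodes of different secret messages agree
exactly on all irreducible representations of the permutation group that
have dimension at most $e^{nR}$. This condition does not involve the
channel. Matsuura, Hayashi and Hsieh \cite{mhh} earlier used
representations of this group, through a spectral gap, to certify
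resolvability independently of the channel. To obtain exact agreement we
use the pigeonhole argument of the Prouhet--Tarry--Escott problem
\cite{pte}, the fixing of coordinates familiar from communication
complexity \cite{glmwz}, and Ahlswede's covering by permutations
\cite{ahlswede}.

Section \ref{sec2} fixes notation and constructs the subcodes. Section
\ref{sec3} proves the coding theorem, compares it with earlier exponents
and proves the converse. Section \ref{sec4} lists what remains open.

\section{Preliminary}\label{sec2}
\subsection{Broadcast channels with confidential messages}
All alphabets are finite, logarithms are natural, and $[x]_+=\max\{x,0\}$.
Let $\mathcal{W}(\cX,\cY,\cZ)$ be the family of memoryless channels $W$
with input $X$, Bob's output $Y$ and Eve's output $Z$. A code of length
$n$ has a stochastic encoder from $\mathcal{S}_n\times\mathcal{E}_n$ to
$\cX^n$. Bob decodes the secret message $S\in\mathcal{S}_n$ and the common
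message $E\in\mathcal{E}_n$, and Eve decodes $E$. Their maximum error
probabilities are $e_n^{\mathrm{s}}(W)$ and $e_n^{\mathrm{c}}(W)$. The
leakage is
\[
e_n^{\mathrm{I}}(W)=\max_{P_{SE}} I(S;Z^n|E).
\]
It bounds $I(S;Z^n)$ whenever $S$ and $E$ are independent.

As in \cite{hm11}, the design parameters are a distribution $Q$ on
$\cU\times\cV$, a channel $\Xi:\cV\to\cX$, the common rate $\Rc\ge0$, the
secret rate $\Rs>0$, and the private rate $\Rp\ge\Rs$. We put
\[
R=\Rp-\Rs,\qquad \oW=W_{\cZ}\circ\Xi,\qquad P(u,v,z)=Q(u,v)\oW(z|v).
\]
Single-letter quantities without a subscript refer to $P$. We write
$x\lesssim y$ if $x\le p(n)y$ for a polynomial $p$ that depends only on
the alphabets and the rates. In particular, $p$ does not depend on $W$.

\subsection{Broadcast channels with degraded message sets}
For distributions $T$ on $\cU\times\cV\times\cY$ and on
$\cU\times\cV\times\cZ$, respectively, let
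\begin{align*}
\beta^{\mathrm{s}}(T)&=\bigl[\min\{I_T(V;Y|U)-\Rp,\ I_T(UV;Y)-\Rp-\Rc\}\bigr]_+,\\
\beta^{\mathrm{c}}(T)&=\bigl[I_T(U;Z)+[I_T(V;Z|U)-\Rp]_+-\Rc\bigr]_+,
\end{align*}
and define
\begin{align*}
F^{\mathrm{s}}&=\min_{T_{UV}=Q}\bigl\{D(T\|Q\times(W_{\cY}\circ\Xi))+\beta^{\mathrm{s}}(T)\bigr\},\\
F^{\mathrm{c}}&=\min_{T_{UV}=Q}\bigl\{D(T\|P)+\beta^{\mathrm{c}}(T)\bigr\}.
\end{align*}
These are the exact random coding error exponents of constant
composition superposition codes \cite[Theorem 1 and Section 3.2]{am}. The
exponents of \cite{ks}, which are those used in \cite{hm11}, are obtained
by deleting the inner bracket from $\beta^{\mathrm{c}}$.

\subsection{Types of Eve's output}
Let $\cP$ be the simplex of distributions $T$ on $\cU\times\cV\times\cZ$
that vanish wherever $\oW(z|v)=0$, and let
$\cP_Q=\{T\in\cP:T_{UV}=Q\}$.

\begin{definition}
For $T\in\cP$ and $0<\theta<\infty$, put
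\begin{align*}
D(T)&=-H_T(Z|UV)-\E_T\log\oW(Z|V),\qquad I(T)=I_T(V;Z|U),\\
K_0(T)&=\min\{D(T'):T'\in\cP,\ T'_{UZ}=T_{UZ}\},\\
K_\infty(T)&=\min\{D(T'):T'\in\cP,\ T'_{UZ}=T_{UZ},\ T'_{UV}=T_{UV}\},\\
K_\theta(T)&=\min\{K_\infty(T),\ K_0(T)+\theta\}.
\end{align*}
\end{definition}

We have $0\le K_0\le K_\theta\le K_\infty\le D$, and $D(T)=D(T\|P)$ on
$\cP_Q$. We use the standard estimates for types \cite[Chapter 2]{ckbook}.
In particular, suppose that $T\in\cP$ is a type of length $n$ and that
$(\bu,\bv)$ has type $T_{UV}$. When $\bv$ is sent through $\oW^n$, the
probability $\alpha_T$ that $(\bu,\bv,Z^n)$ has type $T$ satisfies
\begin{equation}
e^{-nD(T)}\lesssim\alpha_T\le e^{-nD(T)}.\label{eq:alpha}
\end{equation}

\begin{lemma}\label{lem:K}
$K_0$ and $K_\infty$ are convex and continuous on $\cP$. If $T$ is a type
of length $n$, restricting their minima to types of length $n$ increases
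them by $O(n^{-1}\log n)$, uniformly in $\oW$.
\end{lemma}
\begin{pf}
$D$ is convex and continuous. Hence both functions are convex and, by
compactness, lower semicontinuous. A finite convex function on a polytope
is also upper semicontinuous \cite[Theorem 10.2]{rock}.

Let $T'$ be a minimizer. Consider the arrays that have the prescribed
marginals of $nT'$ and lie entrywise between $\lfloor nT'\rfloor$ and
$\lceil nT'\rceil$. They form a polytope containing $nT'$. Its vertices
are integral, because row and column sum constraints are totally
unimodular. At some vertex, divided by $n$, the linear term
$-\E\log\oW$ is no larger than at $T'$. No probability has moved by more
than $1/n$, so the entropy term changes by $O(n^{-1}\log n)$.
\end{pf}

\subsection{Random lists with equal projections}
The next two results take the place of the privacy amplification theorem.

\begin{lemma}\label{lem:fix}
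Let $\cT$ be a finite set and let $\cA\subset\cT^m$ have density at least
$2^{-m/2}$. One can fix the values of at most $m/2$ coordinates so that
the set $\cA'\subset\cT^{m'}$ of completions to an element of $\cA$ is
nonempty and has the following property. For a uniform element of $\cA'$,
each coordinate takes each value with probability at most $2/|\cT|$.
\end{lemma}
\begin{pf}
If a coordinate takes some value with probability above $2/|\cT|$, fix it
to that value. The density of the set of completions more than doubles.
A density is at most $1$, so the process stops within $m/2$ steps.
\end{pf}

Let $Q$ be a type of length $n$ and let $\bu$ have type $Q_U$. Let $\cT$
be the set of $\bv$ such that $(\bu,\bv)$ has type $Q$. The group $G$ of
coordinate permutations fixing $\bu$ acts transitively on $\cT$. We
regard distributions on $\cT$ as column vectors in $\mathbb{R}^{\cT}$.

\begin{theorem}\label{thm:list}
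Let $R\ge0$ and $n\ge n_0(|\cU|,|\cV|,R)$. There is a random list
$(\bv_1,\dots,\bv_N)$ of elements of $\cT$, of fixed length
$N\lesssim e^{nR}$, whose empirical distribution $\mu$ and mean
$\nu=\E\mu$ have the following properties.
\begin{itemize}
\item[(a)] $\Pr[\bv_i=\bv]\le2/|\cT|$ for all $i$ and $\bv\in\cT$.
\item[(b)] $\nu(\bv)\ge1/(6n|\cV||\cT|)$ for all $\bv\in\cT$.
\item[(c)] For every realization of the list, every positive
semidefinite matrix $M$ commuting with $G$, and every $\rho\ge1$,
\begin{equation}
(\mu-\nu)^{\top}M(\mu-\nu)\le\frac1{|\cT|}\bigl(e^{-nR}\tr M^{1/\rho}\bigr)^{\rho}.
\label{eq:list}
\end{equation}
\end{itemize}
\end{theorem}
\begin{pf}
Put $d=e^{nR}$ and $r=(n+1)^{|\cU||\cV|^2}$. Since $G$ is a product of
symmetric groups, its irreducible representations are defined over the
rationals and have integer characters $\chi_\lambda$ \cite{sagan}. Let
$d_\lambda$ be their dimensions and $m_\lambda$ their multiplicities in
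$\mathbb{R}^{\cT}$. The orthogonal projection onto the $\lambda$-isotypic
component is
$\Pi_\lambda=d_\lambda|G|^{-1}\sum_{g}\chi_\lambda(g)g$. The sum
$\sum_\lambda m_\lambda^2$ is the number of orbits of $G$ on
$\cT\times\cT$. An orbit is specified by a joint type, so
$\sum_\lambda m_\lambda\le r$. Define
\[
\Pi=\sum_{\lambda:\,d_\lambda\le d}\Pi_\lambda,\qquad
\|\xi\|_*^2=\sum_\lambda\frac{\|\Pi_\lambda\xi\|_2^2}{d_\lambda},\qquad
\mathcal{K}=\Bigl\{\xi:\Pi\xi=0,\ \|\xi\|_*^2\le\frac1{d|\cT|}\Bigr\}.
\]
Then $\rank\Pi\le rd$, and $\mathcal{K}$ is convex and $G$-invariant.

We first show that $\mu-\nu\in\mathcal{K}$ implies (c). The matrix $M$
commutes with every $\Pi_\lambda$. Its eigenspaces within the range of
$\Pi_\lambda$ are $G$-invariant, so they have dimension at least
$d_\lambda$. Its eigenvalues there are therefore at most
$(\tr M^{1/\rho}/d_\lambda)^\rho$. For $\xi\in\mathcal{K}$ this gives
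\[
\xi^\top M\xi\le(\tr M^{1/\rho})^\rho\sum_{d_\lambda>d}
\frac{\|\Pi_\lambda\xi\|_2^2}{d_\lambda^{\rho}}
\le(\tr M^{1/\rho})^\rho d^{1-\rho}\|\xi\|_*^2
\le\frac{(\tr M^{1/\rho})^\rho}{d^{\rho}|\cT|}.
\]

Let $m=\lceil n^2rd\rceil$, let $\mu_x$ be the empirical distribution of
$x\in\cT^m$, and let $\upsilon$ be uniform on $\cT$. For uniform $x$,
independence of the coordinates gives
\[
\E\|\Pi_\lambda(\mu_x-\upsilon)\|_2^2\le\frac{\tr\Pi_\lambda}{m|\cT|}
=\frac{m_\lambda d_\lambda}{m|\cT|}.
\]
By Markov's inequality, at least half of all $x$ satisfy
\begin{equation}
\|\mu_x-\upsilon\|_*^2\le 2r/(m|\cT|).\label{eq:good}
\end{equation}
The vector $\Pi\mu_x$ is determined by a fixed set of $\rank\Pi$ of its
coordinates. Each is a multiple of $1/(m|G|)$ in $[-1,1]$. Thus
$\Pi\mu_x$ takes at most $(2m\,n!+1)^{rd}$ values. We have
$\log(2m\,n!+1)=O(n\log n)$. So for large $n$ there is a set $\cA$ of
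density at least $2^{-m/2}$ on which (\ref{eq:good}) holds and
$\Pi\mu_x$ is constant.

Apply Lemma \ref{lem:fix}. If $x,y\in\cA'$ complete to
$\hat x,\hat y\in\cA$, the fixed coordinates cancel and
$\mu_x-\mu_y=(m/m')(\mu_{\hat x}-\mu_{\hat y})$, with $m/m'\le2$. Hence
$\Pi(\mu_x-\mu_y)=0$ and $\|\mu_x-\mu_y\|_*^2\le32r/(m|\cT|)$. For
$n\ge6$ this gives $\mu_x-\mu_y\in\mathcal{K}$. Let $\nu'$ be the average
of $\mu_y$ over $\cA'$. By convexity, $\mu_x-\nu'\in\mathcal{K}$ for all
$x\in\cA'$.

Since $\nu'\le2/|\cT|$, the set on which $\nu'\ge1/(2|\cT|)$ contains at
least a third of $\cT$. Put $\ell=3n|\cV|$. The probability that $\ell$
independent uniform translates of this set fail to cover $\cT$ is at most
$|\cV|^n(2/3)^\ell<1$. Fix $g_1,\dots,g_\ell\in G$ for which they cover.
Our list is $(g_jx_i)_{j\le\ell,\,i\le m'}$, with $x$ uniform on $\cA'$.
Lemma \ref{lem:fix} gives (a), and the covering gives (b). Finally
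$\mu-\nu=\ell^{-1}\sum_jg_j(\mu_x-\nu')\in\mathcal{K}$, which gives (c).
\end{pf}

\section{Universal coding for the broadcast channels with
confidential messages}\label{sec3}
\subsection{Universally attainable exponents and equivocation rate}
For real functions $a$ on $\cU\times\cV$ and $b$ on $\cU\times\cZ$, let
$B_u$ be the $\cV\times\cZ$ matrix
\[
B_u(v,z)=e^{a(u,v)}\,\oW(z|v)\,e^{b(u,z)},
\]
and let $\sigma_j(B_u)$ be its singular values. For $T\in\cP$ and
$\theta\in[0,\infty]$, define
\begin{align}
\Gr_\theta(T)&=D(T)+\bigl[R-I(T)+D(T)-K_\theta(T)\bigr]_+,\label{eq:Gr}\\
\Gx_\theta(T)&=\sup_{\rho\ge1,\,a,\,b}\Bigl\{\rho R
-\rho\sum_uT_U(u)\log\sum_j\sigma_j(B_u)^{2/\rho}+C(T,a,b)\Bigr\}-K_\theta(T),
\label{eq:Gx}
\end{align}
where
\[
C(T,a,b)=2\E_T[a(U,V)+b(U,Z)]+H_T(V|U)-H_T(Z|U).
\]
By taking limits, we may let $a$ and $b$ be $-\infty$ at pairs of
$T$-probability zero. Our information exponent is
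\begin{equation}
F_\theta=\min_{T\in\cP_Q}\max\{\Gr_\theta(T),\ \Gx_\theta(T)\}.\label{eq:F}
\end{equation}
It may be infinite. The minimum exists because the function minimized is
lower semicontinuous on $\cP$, by Lemma \ref{lem:K}. The main case is
$\theta=\infty$. Finite $\theta$ trades reliability for secrecy.

\begin{theorem}[Improvement of the main theorem of \cite{hm11}]\label{thm:main}
Fix the alphabets, $\Xi$, the rates and $\theta\in[0,\infty]$, and put
$\eta_n=e^{-n\theta}/(n+1)$. There are a polynomial $p$ and a sequence
$\delta_n\to0$ with the following property. For all large $n$ and every
type $Q$ of length $n$, there is a code with
$|\mathcal{S}_n|=\lceil e^{n\Rs}\rceil$ and
$|\mathcal{E}_n|=\lceil e^{n\Rc}\rceil$ such that every
$W\in\mathcal{W}(\cX,\cY,\cZ)$ satisfies
\begin{align}
e_n^{\mathrm{s}}(W)&\le p(n)e^{-nF^{\mathrm{s}}}+\eta_n,\label{eq:m1}\\
e_n^{\mathrm{c}}(W)&\le p(n)e^{-nF^{\mathrm{c}}}+\eta_n,\label{eq:m2}\\
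e_n^{\mathrm{I}}(W)&\le p(n)e^{-nF_\theta},\label{eq:m3}\\
e_n^{\mathrm{I}}(W)&\le n\bigl([I(V;Z|U)-R]_++\delta_n\bigr).\label{eq:m4}
\end{align}
For $\theta=\infty$ we have $\eta_n=0$, and the only randomness in the
encoder besides $\Xi$ is a uniform dummy message with at most
$p(n)e^{nR}$ values.
\end{theorem}
\begin{pf}
\emph{Step 1: the code.}
Draw $2|\mathcal{E}_n|$ sequences $\bu_c$ independently and uniformly from
the type class of $Q_U$. Given $\bu_c$, draw $2|\mathcal{S}_n|$ independent
lists $(\bv_{c,s,i})_{i\le N}$ from Theorem \ref{thm:list}. By symmetry,
$N$ can be taken to be the same for all $\bu_c$. Let $\omega_c$ be the
distribution on $\cV^n$ that picks a conditional type given $\bu_c$
uniformly, and then a sequence of that conditional type uniformly.

To send the secret message $s$ and the common message $c$, Alice sets
$V^n=\bv_{c,s,i}$, with $i$ uniform, with probability $1-\eta_n$.
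Otherwise she draws $V^n$ from $\omega_c$. She passes $V^n$ through
$\Xi^n$.

Write $\hat I$ for empirical mutual information. Bob maximizes
$\hat I(\bu_c\bv_{c,s,i};\by)$ over $(c,s,i)$, as in \cite{ks}, and
outputs $(s,c)$. Eve maximizes
$\hat I(\bu_c;\bz)+[\hat I(\bv_{c,s,i};\bz|\bu_c)-\Rp]_+$, as in
\cite{am}, and outputs $c$.

\emph{Step 2: the error probabilities.}
Let $T$ be a joint type with $T_{UV}=Q$. Let
$\varepsilon^{\mathrm{s}}_{c,s}(T)$ be Bob's error probability when $i$ is
uniform and $\by$ is uniform among the sequences for which
$(\bu_c,\bv_{c,s,i},\by)$ has type $T$. Define
$\varepsilon^{\mathrm{c}}_{c,s}(T)$ in the same way for Eve. Neither depends
on $W$.

Only entries of other lists can cause an error, so the dependence within
a list is harmless. Condition on $\bu_c$, the transmitted list, $i$ and
the output, and use property (a). There are $\lesssim e^{n\Rp}$
competitors with the same $c$. Each reaches Bob's true score with
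probability $\lesssim e^{-nI_T(V;Y|U)}$. There are
$\lesssim e^{n(\Rp+\Rc)}$ other competitors, and each does so with
probability $\lesssim e^{-nI_T(UV;Y)}$. Hence
$\E\varepsilon^{\mathrm{s}}_{c,s}(T)\lesssim e^{-n\beta^{\mathrm{s}}(T)}$.

For $c'\ne c$ and a type $T'$, the probability that some
$(\bu_{c'},\bv_{c',s',i'},\bz)$ has type $T'$ is
\[
\lesssim\exp\bigl(-nI_{T'}(U;Z)-n[I_{T'}(V;Z|U)-\Rp]_+\bigr).
\]
The exponent here is Eve's score of $T'$. Summing over $c'$ and over the
types that reach the true score, we get
$\E\varepsilon^{\mathrm{c}}_{c,s}(T)\lesssim e^{-n\beta^{\mathrm{c}}(T)}$.

Thus the quantity
\[
\kappa(c,s)=\sum_T\varepsilon^{\mathrm{s}}_{c,s}(T)e^{n\beta^{\mathrm{s}}(T)}
+\sum_T\varepsilon^{\mathrm{c}}_{c,s}(T)e^{n\beta^{\mathrm{c}}(T)}
\]
has mean $\lesssim1$. Fix a codebook for which its average over $(c,s)$ is
$\lesssim1$. Keep the half of the indices $c$ with the smallest average
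over $s$. For each of them keep the best half of the indices $s$, and
relabel. Then $\kappa(c,s)\lesssim1$ for every remaining pair. Under a
memoryless channel the output is uniform given the joint type. So
(\ref{eq:alpha}) and its analogue for Bob give (\ref{eq:m1}) and
(\ref{eq:m2}), where $\eta_n$ accounts for the use of $\omega_c$.

\emph{Step 3: reduction of the leakage.}
Fix $c$ and drop it from the notation. Let $\mu_s$ be the empirical
distribution of list $s$. Let $q_s$ and $q$ be the output distributions of
$\oW^n$ for the inputs $(1-\eta_n)\mu_s+\eta_n\omega$ and
$(1-\eta_n)\nu+\eta_n\omega$. For every distribution of $S$,
\[
I(S;Z^n|E=c)\le\max_sD(q_s\|q).
\]
Fix $s$ and put $\xi=\mu_s-\nu$ and
$\Delta(\bz)=\sum_{\bv}\xi(\bv)\oW^n(\bz|\bv)$. Then
$|q_s-q|\le|\Delta|$. Property (b) gives $\log(q_s/q)\le O(n)$. For
$x\ge0$ and $y>0$, the quantity $x\log(x/y)-x+y$ is at most $(x-y)^2/y$
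and at most $|x-y|\max\{1,\log(x/y)\}$. Therefore
\begin{equation}
D(q_s\|q)\lesssim\sum_{\bz:\,q(\bz)>0}
\min\Bigl\{\frac{\Delta(\bz)^2}{q(\bz)},\ |\Delta(\bz)|\Bigr\}.\label{eq:red}
\end{equation}

We treat each conditional type class $\mathcal{O}\subset\cZ^n$ given $\bu$
separately. Let $\mathcal{J}$ be the set of types $T\in\cP_Q$ of length $n$
whose marginal $T_{UZ}$ corresponds to $\mathcal{O}$. If $\mathcal{J}$ is
empty, $\Delta$ vanishes on $\mathcal{O}$. Otherwise $K_\theta(T)$,
$\Gx_\theta(T)$ and $H_T(Z|U)$ are constant on $\mathcal{J}$.

The inputs $\upsilon$ and $\omega$ are $G$-invariant, so their outputs are
constant on $\mathcal{O}$. By (\ref{eq:alpha}) and Lemma \ref{lem:K}, they
give $\mathcal{O}$ probability $\gtrsim e^{-nK_\infty(T)}$ and
$\gtrsim e^{-nK_0(T)}$, respectively. Property (b) now yields
\[
q(\bz)\gtrsim\underline q:=\exp\bigl(-n[K_\theta(T)+H_T(Z|U)]\bigr)
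\qquad(\bz\in\mathcal{O}).
\]
Put $f(x)=\min\{x^2/\underline q,|x|\}$. The contribution of $\mathcal{O}$
to (\ref{eq:red}) is then $\lesssim L:=\sum_{\bz\in\mathcal{O}}f(\Delta(\bz))$.

\emph{Step 4: two bounds on $L$.}
Let $A$ be the $\cT\times\mathcal{O}$ matrix with entries
$\oW^n(\bz|\bv)$. Write $A=\sum_{T\in\mathcal{J}}A_T$, where $A_T$ keeps the
entries of joint type $T$. The rows of $A_T$ sum to $\alpha_T$, and its
nonzero entries equal $w_T=\exp(-n[D(T)+H_T(Z|UV)])$. The matrix
$A_TA_T^\top$ commutes with $G$ and has trace $|\cT|\alpha_Tw_T$. So
(\ref{eq:list}) with $\rho=1$ gives
\begin{equation}
\|\xi^\top A_T\|_2^2\le\alpha_Tw_Te^{-nR}.\label{eq:l2}
\end{equation}
Also $\|\xi^\top A_T\|_1\le2\alpha_T$. Since
$f(x_1+\dots+x_k)\le k^2\sum_if(x_i)$, we obtain
\begin{equation}
L\lesssim\sum_{T\in\mathcal{J}}\alpha_T\min\{1,\ w_Te^{-nR}/\underline q\}
\lesssim\exp\Bigl(-n\min_{T\in\mathcal{J}}\Gr_\theta(T)\Bigr).\label{eq:L1}
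\end{equation}

Next fix $\rho\ge1$, $a$ and $b$. The matrix $e^{n\E_T[a+b]}A$ is a
submatrix of $B_{u_1}\otimes\dots\otimes B_{u_n}$. Passing to a submatrix
does not increase any of the ordered singular values. Hence
\[
\bigl(\tr(AA^\top)^{1/\rho}\bigr)^\rho\le
\exp\Bigl(n\rho\sum_uQ_U(u)\log\sum_j\sigma_j(B_u)^{2/\rho}-2n\E_T[a+b]\Bigr).
\]
Apply (\ref{eq:list}) to $M=AA^\top$ and use $|\cT|\gtrsim e^{nH(V|U)}$.
The polynomial factor does not depend on $\rho$, $a$ or $b$, so we may
optimize over them:
\begin{equation}
L\le\xi^\top AA^\top\xi/\underline q\lesssim\exp(-n\Gx_\theta(T)).\label{eq:L2}
\end{equation}
As $\Gx_\theta$ is constant on $\mathcal{J}$, (\ref{eq:L1}) and (\ref{eq:L2})
together give $L\lesssim e^{-nF_\theta}$. There are polynomially many
classes $\mathcal{O}$, so (\ref{eq:m3}) follows.

\emph{Step 5: the equivocation.}
Tell Eve whether $\omega$ was used and, if it was not, the joint type $T$
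of $(\bu,V^n,Z^n)$. This information is independent of $S$ given $E=c$.
Nothing leaks when $\omega$ is used. Given $T$ and $s$, her output has
distribution $\mu_s^\top A_T/\alpha_T$. Property (a) implies
$\nu^\top A_T/\alpha_T\le2/|\mathcal{O}|$ pointwise. By Jensen's inequality
and (\ref{eq:l2}), the divergence of her output from the uniform
distribution on $\mathcal{O}$ is at most
\[
\log\frac{|\mathcal{O}|\,\|\mu_s^\top A_T\|_2^2}{\alpha_T^2}
\le\log\Bigl(4+\frac{2|\mathcal{O}|w_Te^{-nR}}{\alpha_T}\Bigr)
\le n[I(T)-R]_++O(\log n).
\]
The types with $D(T)>n^{-1/2}$ have total probability
$\lesssim e^{-\sqrt n}$. By Pinsker's inequality, the others are within
$O(n^{-1/4})$ of $P$. Averaging over $T$ and using the uniform continuity
of $I$ proves (\ref{eq:m4}).
\end{pf}

\begin{remark}\label{rem:type}
For an arbitrary distribution $Q$, apply the theorem to types $Q_n\to Q$.
For fixed $W$, the three exponents are lower semicontinuous in $Q$, by
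compactness and Lemma \ref{lem:K}. So one sequence of codes attains, on
every $W$, the error exponents $\min\{F^{\mathrm{s}},\theta\}$ and
$\min\{F^{\mathrm{c}},\theta\}$ and the information exponent $F_\theta$, all
evaluated at $Q$. Note that $\eta_n\to0$ even for $\theta=0$.
\end{remark}

\subsection{Comparison with the random coding exponents}
Put $\Fr_\theta=\min_{\cP_Q}\Gr_\theta$. Since $K_\theta\le K_\infty\le D$,
\begin{equation}
F_\theta\ge\Fr_\theta\ge\Fr_\infty\ge
\min_{T\in\cP_Q}\{D(T)+[R-I(T)]_+\}.\label{eq:chain}
\end{equation}
The last expression is the universal exponent of \cite[Eq.~(24)]{hm16}. It
is at least the exponent of \cite{hm11}, by \cite[Eq.~(26)]{hm16}. For
constant $U$, $\Fr_\infty$ is the exact exponent of the constant
composition ensemble \cite[Eq.~(31)]{ptm}.

The exponent of \cite{h11}, in the conditional form of \cite{hm16}, is
\[
F^{\mathrm{iid}}=\max_{0\le\rho\le1}\bigl\{\rho R-\log\E_Pe^{\rho\imath}\bigr\},
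\qquad \imath(u,v,z)=\log\frac{\oW(z|v)}{P(z|u)}.
\]
Let $\sigma_{u,j}$ be the singular values of the matrix
$P(v,z|u)/\sqrt{Q(v|u)P(z|u)}$, restricted to the supports of its
marginals, and put
\[
\Fx=\sup_{\rho\ge1}\ \rho\Bigl(R-\sum_uQ_U(u)\log\sum_j\sigma_{u,j}^{2/\rho}\Bigr).
\]

\begin{proposition}\label{prop:compare}
\begin{itemize}
\item[(i)] $F_\theta\ge\max\{F^{\mathrm{iid}},\Fx\}-\theta$ for finite $\theta$.
\item[(ii)] $F_\theta\ge\Fx/2$ for all $\theta\in[0,\infty]$.
\item[(iii)] Suppose that all entries of $\oW$ are positive and $H(V|U)>0$.
Then there is $R_{\mathrm{x}}<H(V|U)$ such that $F_\theta>\Fr_\theta$ for all
$R>R_{\mathrm{x}}$ and all $\theta\in[0,\infty]$.
\end{itemize}
\end{proposition}
\begin{pf}
Let $T\in\cP_Q$. The choice $T'=T_{UZ}P_{V|UZ}$ shows that
$K_0(T)\le D(T_{UZ}\|P_{UZ})$. Hence
$I(T)-D(T)+K_\theta(T)\le\E_T\imath+\theta$. For $0\le\rho\le1$ and finite
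$\theta$, it follows that
\[
\Gr_\theta(T)\ge D(T\|P)+\rho(R-\E_T\imath)-\theta
\ge\rho R-\log\E_Pe^{\rho\imath}-\theta .
\]
With $e^{2a}=Q(v|u)$ and $e^{-2b}=P(z|u)$ on the supports, we have
$C(T,a,b)=D(T_{UZ}\|P_{UZ})$. So
\[
\Gx_\theta(T)\ge\Fx+D(T_{UZ}\|P_{UZ})-K_\theta(T).
\]
For finite $\theta$ this is at least $\Fx-\theta$, which completes (i).
Adding $\Gr_\theta\ge K_\theta$ to the last display gives
$\Gr_\theta+\Gx_\theta\ge\Fx$, and (ii) follows.

For (iii), let $T^\circ$ minimize $2D-I$ among the distributions with the
same $UV$ and $UZ$ marginals as $T$. By Lagrange multipliers, that is, by
matrix scaling \cite{sinkhorn},
\[
T^\circ(v,z|u)=e^{2a(u,v)}\oW(z|v)^2e^{2b(u,z)}
\]
for some $a$ and $b$. For this choice $B_u(v,z)=\sqrt{T^\circ(v,z|u)}$.
Thus $\sum_j\sigma_j(B_u)^2=1$, and substitution gives
$C(T,a,b)=2D(T^\circ)-I(T^\circ)$. Let $\Sigma(T^\circ)$ be the entropy of
$(\sigma_j(B_u)^2)_j$, averaged over $Q_U$. At $\rho=1$, the expression in
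braces in (\ref{eq:Gx}) has value $R+2D(T^\circ)-I(T^\circ)$ and derivative
$R-\Sigma(T^\circ)$. If $R>\max\{\Sigma(T^\circ),I(T^\circ)\}$, then
\begin{equation}
\Gx_\theta(T)>R+2D(T^\circ)-I(T^\circ)-K_\theta(T^\circ)
=\Gr_\theta(T^\circ)\ge\Fr_\theta.\label{eq:strict}
\end{equation}

Let $w$ be the smallest entry of $\oW$. Every $T^\circ$ lies in the compact
set of $T'\in\cP_Q$ such that $T'(z|u,v)\ge w^4T'(z|u,v')$ whenever
$Q(u,v)Q(u,v')>0$. On this set $V$ is not a function of $(U,Z)$, so
$I(T')<H(V|U)$. The Gram matrix of the rows of $\sqrt{T'(v,z|u)}$ has
diagonal $Q(\cdot|u)$, and its entries are positive on the support of
$Q(\cdot|u)$. The entropy of the eigenvalues of a non-diagonal positive
semidefinite matrix of trace one is strictly less than that of its
diagonal. So $\Sigma(T')<H(V|U)$ as well. Let $R_{\mathrm{x}}$ be the maximum
of $\max\{\Sigma,I\}$ on this compact set. Applying (\ref{eq:strict}) to a
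minimizer of (\ref{eq:F}) proves (iii).
\end{pf}

\begin{example}
Let $U$ be constant, let $V=X$ be a uniform bit, and let Eve's channel be
binary symmetric with crossover probability $\epsilon\in(0,1/2)$. Then
\[
F_\infty\ge\Fx=\sup_{\rho\ge1}\rho\bigl[R-\log\bigl(1+(1-2\epsilon)^{2/\rho}\bigr)\bigr].
\]
To see this, let $T'$ attain $K_\infty(T)$. It is a row and column scaling
of $\oW$, so we may take $B(v,z)=T'(v,z)/\sqrt{Q(v)T_Z(z)}$. This gives
$C=2K_\infty(T)$. The largest singular value of $B$ is $1$. If $T_Z$ is a
point mass, there is no other nonzero one. Otherwise put
$x=\sqrt{T'(0,0)T'(1,1)}$ and $y=\sqrt{T'(0,1)T'(1,0)}$. By the
Cauchy--Schwarz inequality, the other singular value is
\[
|\det B|\le\frac{|x^2-y^2|}{(x+y)^2}=1-2\epsilon .
\]
Hence $\Gx_\infty(T)\ge\Fx$ for every $T\in\cP_Q$.

For $R=0.3$ and $\epsilon=0.45$, the choice $\rho=2$ gives
$F_\infty\ge0.409$. For any fixed $R>0$, $F_\infty\to\infty$ as
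$\epsilon\to1/2$. In contrast, $\Fr_\infty$ and $F^{\mathrm{iid}}$ never
exceed $R$.
\end{example}

\begin{corollary}[Universal perfect secrecy]\label{cor:zero}
The code of Theorem \ref{thm:main} has $e_n^{\mathrm{I}}(W)=0$ for every $W$
with $\log\rank\oW<R$. If $R>\log|\cZ|$, this holds for all
$W\in\mathcal{W}(\cX,\cY,\cZ)$.
\end{corollary}
\begin{pf}
As $\rho\to\infty$, $\sum_j\sigma_{u,j}^{2/\rho}$ tends to a limit that is at
most $\rank\oW$. Thus $\Fx=\infty$, and $F_\theta=\infty$ by Proposition
\ref{prop:compare}(ii).
\end{pf}

The cost $\log|\cZ|$ cannot be lowered in general. Suppose that $Y=X$ and
that $|\cZ|$ divides $|\cX|$. The corollary gives zero leakage against all
channels to $\cZ$ at every secret rate below $\log(|\cX|/|\cZ|)$. If $Z$ is
a function of $X$ with preimages of equal size, every reliable code has
$H(S|Z^n)\le H(X^n|Z^n)+o(n)\le n\log(|\cX|/|\cZ|)+o(n)$. So no higher rate
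is possible, even with leakage $o(n)$ against this single channel.

\begin{remark}
Perfect secrecy extends to an eavesdropper with memory. Let $R>\log|\cZ|$
and fix $k$. For a finite-state channel with $k$ states preceded by $\Xi$,
label the initial state $1$. The probability of $\bz$ given $\bv$ is then a
polynomial of degree $n$ in $k^2|\cV||\cZ|$ transition probabilities, with
integer coefficients in $[0,k^n]$. As $\bz$ and the monomial vary, these
coefficients form at most $|\cZ|^n(n+1)^{k^2|\cV||\cZ|}\le e^{nR}$ functions
of $\bv$, for large $n$. With $m$ as in the proof of Theorem
\ref{thm:list}, their sums over the entries of $x\in\cT^m$ take at most
$(mk^n+1)^{e^{nR}}\le2^{m/2}$ joint values. Lemma \ref{lem:fix}, applied to
the most frequent value, gives random lists with property (a) that all
induce the same output distribution on every such channel. Step 2 used
only (a) and $N\lesssim e^{nR}$. So these lists give a code that satisfies
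(\ref{eq:m1}) and (\ref{eq:m2}) with $\eta_n=0$ on memoryless channels, and
has zero leakage on all $k$-state channels to $\cZ$.
\end{remark}

\subsection{Upper bounds for universal codes}
A universal code must be decodable on channels other than the actual one.
This lets us apply Wyner's converse for degraded channels \cite{wyner} to
an arbitrary test channel for Eve. We combine it with Haroutunian's change
of measure \cite{har} and with a test between $P_{SZ}$ and $P_SP_Z$, of the
kind used in \cite{ysp}. In this subsection $S$ and $E$ are uniform and
independent, and leakage means $I(S;Z^n|E)$. This is the quantity bounded
in the proof in \cite{hm11}. Let $\cY'=\cZ\times(\cV\cup\{?\})$.

\begin{definition}\label{def:regular}
Consider codes with $|\mathcal{S}_n|\ge e^{n\Rs}$ that assign a sequence
$\bu_c\in\cU^n$ to each common message $c$, produce $V^n$ from $(S,E)$ by an
arbitrary stochastic map, and pass $V^n$ through $\Xi^n$. A sequence of such
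codes is \emph{universally reliable} for $(Q,\Rp)$ if the following hold.
\begin{enumerate}
\item The type of $(\bu_E,V^n)$ converges to $Q$ in probability.
\item $H(S|E,Y'^n)=o(n)$ for every memoryless channel
$\cU\times\cV\to\cY'$, fed with $(\bu_E,V^n)$, that has $I(V;Y'|U)>\Rp$
under $Q$.
\end{enumerate}
It has \emph{constant composition} if the type in 1) is not random.
\end{definition}

If $\Rc\le H(U)$, the codes of Remark \ref{rem:type}, built with
$|\cY|\ge|\cU||\cY'|$, are universally reliable. Indeed, Step 2 applies to
every channel from $\cU\times\cV$ to $\cY$. For the output $(U,Y')$ we have
$I(UV;UY')=H(U)+I(V;Y'|U)>\Rc+\Rp$. So Bob's error vanishes, and Fano's
inequality gives 2). For $\theta=\infty$ these codes have constant
composition. Define
\[
\Fsp_\theta=\inf\bigl\{D(T):T\in\cP_Q,\ \min\{I(T),\Rp\}-D(T)+K_\theta(T)>R\bigr\}.
\]

\begin{theorem}\label{thm:conv}
Let $\Rp<H(V|U)$. Every universally reliable sequence of codes satisfies,
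for every $W$,
\begin{align}
\liminf_{n\to\infty}\frac1nI(S;Z^n|E)&\ge\min\{\Rs,\ [I(V;Z|U)-R]_+\},\label{eq:c1}\\
\limsup_{n\to\infty}-\frac1n\log I(S;Z^n|E)&\le\Fsp_0.\label{eq:c2}
\end{align}
For constant composition codes, $\Fsp_0$ can be replaced by $\Fsp_\infty$.
\end{theorem}
\begin{pf}
Fix $T\in\cP_Q$ and a small $\epsilon>0$, and put $h=[\Rp-I(T)]_+$. Let
$\tilde Z$ be the output of the test channel $T_{Z|UV}$, which we set equal
to $\oW$ where $Q(u,v)=0$. Let $Y'=(\tilde Z,O)$. Here $O=V$ with
probability $t$ and $O={?}$ otherwise, independently of everything else.
Then
\[
I(V;Y'|U)=I(T)+tH_T(V|UZ).
\]
Because $\Rp<H(V|U)$, we can choose $t\in[0,1]$ so that this exceeds $\Rp$
and $tH_T(V|UZ)\le h+\epsilon/2$. Write $(U_1,\dots,U_n)=\bu_E$. By
condition 2),
\[
H(S|E,\tilde Z^n)=I(S;O^n|E,\tilde Z^n)+o(n)
\le t\sum_{i=1}^nH(V_i|U_i,\tilde Z_i)+o(n).
\]
The inequality follows by conditioning on the erasure pattern. Conditional
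entropy is concave, and by condition 1) the average law of
$(U_i,V_i,\tilde Z_i)$ tends to $T$. Hence, for large $n$,
\begin{equation}
H(S|E,\tilde Z^n)\le n(h+\epsilon).\label{eq:equiv}
\end{equation}
Taking $T=P$ proves (\ref{eq:c1}).

Now write $K$ for $K_0$, or for $K_\infty$ in the constant composition case.
Let $T$ satisfy the constraint in the corresponding infimum. This
constraint reads
\begin{equation}
\Rs-h+K(T)>D(T).\label{eq:gap}
\end{equation}
Let $\mathcal{L}(c,\bz)$ be the set of $s$ whose posterior probability given
$(E,\tilde Z^n)=(c,\bz)$ is at least $e^{-n(h+2\epsilon)}$. It has at most
$e^{n(h+2\epsilon)}$ elements. By (\ref{eq:equiv}) and Markov's inequality,
$S\in\mathcal{L}(E,\tilde Z^n)$ with probability at least
$\gamma=\epsilon/(h+2\epsilon)$.

By compactness, $T_{UZ}$ has a neighborhood $\mathcal{N}$ such that
$D(T')\ge K(T)-\epsilon$ for all $T'\in\cP$ with $T'_{UZ}\in\mathcal{N}$. In
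the constant composition case we also require $T'_{UV}$ to be near $Q$,
which holds for all types that occur when $n$ is large. Let $\mathcal{B}$ be
the event that $S\in\mathcal{L}(E,Z^n)$ and the type of $(\bu_E,Z^n)$ lies in
$\mathcal{N}$.

Under the test channel, $\mathcal{B}$ has probability at least $\gamma-o(1)$.
The log-likelihood ratio between the test channel and $\oW^n$, divided by
$n$, tends to $D(T)$ in probability. Indeed, given the input, it is an
average of independent bounded terms. So, for large $n$, the probability
of $\mathcal{B}$ under the actual channel is
\[
\pi\ge(\gamma/2)\,e^{-n(D(T)+\epsilon)}.
\]
Under $P_S\times P_{EZ^n}$, the size of $\mathcal{L}$ and (\ref{eq:alpha}) show
that its probability is
\[
\pi'\lesssim e^{-n(\Rs-h+K(T)-3\epsilon)}.
\]
By (\ref{eq:gap}), $\pi'/\pi\to0$ if $\epsilon$ is small. Data processing then
gives $I(S;Z^n|E)=I(S;EZ^n)\ge\pi\log(\pi/\pi')-\pi\ge\pi$ for large $n$.
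Let $\epsilon\to0$ and take the infimum over $T$.
\end{pf}

The leakage never exceeds $\log|\mathcal{S}_n|$. So (\ref{eq:m4}) and
(\ref{eq:c1}) show that the equivocation rate of our codes is optimal in
this class on every channel, when $\Rc\le H(U)$ and $\Rp<H(V|U)$. For the
exponent we have the following.

\begin{theorem}\label{thm:tight}
Fix $W$, $Q$, $\Xi$, $\Rc\le H(U)$ and $\Rp$ with $I(V;Z|U)<\Rp<H(V|U)$.
Suppose that $\imath(u,v,z)$ is not a function of $(u,v)$ on the support of
$P$. Then there is $R_1>I(V;Z|U)$ such that the following holds whenever
$I(V;Z|U)<R<R_1$ and $\Rs=\Rp-R$. The largest information exponent on $W$
among universally reliable sequences of codes is $F_0$. Among those of
constant composition it is $F_\infty$.
\end{theorem}
\begin{pf}
Let $\theta\in\{0,\infty\}$. Theorems \ref{thm:main} and \ref{thm:conv} give
$\Fr_\theta\le F_\theta\le\Fsp_\theta$. It remains to prove
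$\Fsp_\theta\le\Fr_\theta$. Put $g=I-D+K_\theta$, so that
$\Gr_\theta=D+[R-g]_+$.

The point $P$ lies in the relative interior of $\cP_Q$, and $I$ is smooth
near it within $\cP_Q$. The derivative of $I$ at $P$ along a direction
$\Gamma$ parallel to $\cP_Q$ is $\sum_{u,v,z}\Gamma(u,v,z)\imath(u,v,z)$. By
hypothesis, this is positive for some $\Gamma$. The functions $D$ and
$K_\theta$ are convex and satisfy $0\le K_\theta\le D=O(\|T-P\|^2)$. Their
Lipschitz constants on a small ball of radius $\delta$ around $P$ are
therefore $O(\delta)$. So $P$ has an open neighborhood in $\cP_Q$ on which
$I<\Rp$ and both $g$ and $g-D$ are strictly increasing along $\Gamma$.

A minimizer $T^*$ of $\Gr_\theta$ satisfies
$D(T^*)\le\Gr_\theta(P)=R-I(P)$. It lies in this neighborhood when $R$ is
close enough to $I(P)$. If $g(T^*)<R$, then $\Gr_\theta=R-(g-D)$ near $T^*$,
and a small step along $\Gamma$ would decrease it. Hence $g(T^*)\ge R$ and
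$\Fr_\theta=D(T^*)$. For small $t>0$, the point $T^*+t\Gamma$ satisfies the
constraint defining $\Fsp_\theta$. Letting $t\to0$ gives
$\Fsp_\theta\le D(T^*)$.
\end{pf}

\begin{remark}
For the wiretap channel with $V=X$, uniform $Q$ and $0<R<\Rp<\log|\cX|$, no
structural assumption on the code is needed. Suppose only that Bob's error
vanishes on all channels to $\cY'$ with $I(X;Y')>\Rp$, and that the leakage
is $o(n)$ on all erasure channels with $I(X;Z)<R$. Condition 2) follows
from Fano's inequality. For condition 1), let $Y$ and $Z$ be a degraded
pair of erasure channels that reveal $X$ with probabilities
$t>\Rp/\log|\cX|$ and $t'<R/\log|\cX|$. Let $\tau$ be the type of $X^n$, and
let $H(\tau)$ be the entropy of this distribution on $\cX$. Conditioning on
$\tau$ and on the erasure patterns gives
\[
n\Rs-o(n)\le I(S;Y^n|Z^n)\le n(t-t')\,\E[H(\tau)]+O(\log n).
\]
Letting $t-t'$ decrease to $\Rs/\log|\cX|$ shows that
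$\E[H(\tau)]\to\log|\cX|$. Hence $\tau\to Q$ in probability.
\end{remark}

\section{Conclusion}\label{sec4}
We have shown that a single code for the BCC can exceed the constant
composition random coding information exponent at high rates, with no loss
in the error exponents and no increase in the rate of the dummy message.
For $R>\log|\cZ|$ it is perfectly secret on all channels. We have also
given a converse for universally reliable codes, which is tight near
$R=I(V;Z|U)$ under the conditions of Theorem \ref{thm:tight}.

Three questions remain. We do not know whether $F_\theta$ is optimal in the
range where it exceeds $\Fr_\theta$. Our comparison with the i.i.d.\ exponent
uses finite $\theta$, and so costs reliability. Finally, the lists come from
a counting argument, and we have no efficient construction of them.

\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, ``Coloring hypergraphs: A new approach to
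multi-user source coding II,'' \emph{J. Combin. Inform. System Sci.}, vol.~5, 1980.
\bibitem{am} R. Averbuch and N. Merhav, ``Exact random coding exponents and
universal decoders for the asymmetric broadcast channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~64, 2018, arXiv:1702.08003.
\bibitem{ptm} M. Bastani Parizi, E. Telatar, and N. Merhav, ``Exact random
coding secrecy exponents for the wiretap channel,'' \emph{IEEE Trans. Inf.
Theory}, vol.~63, 2017, arXiv:1601.04276.
\bibitem{pte} P. Borwein and C. Ingalls, ``The Prouhet--Tarry--Escott problem
revisited,'' \emph{Enseign. Math.}, vol.~40, 1994.
\bibitem{ck78} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{ckbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
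\bibitem{glmwz} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman,
``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{har} E. A. Haroutunian, ``Bounds for the exponent of the probability
of error for a semicontinuous memoryless channel,'' \emph{Probl. Peredachi
Inf.}, vol.~4, 1968.
\bibitem{h11} M. Hayashi, ``Exponential decreasing rate of leaked information
in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, 2011, arXiv:0904.0308.
\bibitem{hm11} M. Hayashi and R. Matsumoto, ``Universally attainable error and
information exponents, and equivocation rate for the broadcast channels with
confidential messages,'' in \emph{Proc. 49th Allerton Conf.}, 2011,
arXiv:1104.4285.
\bibitem{hm16} M. Hayashi and R. Matsumoto, ``Secure multiplex coding with
dependent and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory},
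vol.~62, 2016, arXiv:1202.1332.
\bibitem{hpw} X. He, S. S. Pradhan, and A. Winter, ``On the strong converse
exponent and error exponent of the classical soft covering,'' arXiv:2409.18307.
\bibitem{ks} J. K\"orner and A. Sgarro, ``Universally attainable error
exponents for broadcast channels with degraded message sets,'' \emph{IEEE
Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{mhh} T. Matsuura, M. Hayashi, and M.-H. Hsieh, ``Universal
classical-quantum channel resolvability and private channel coding,''
arXiv:2510.02883.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ.
Press, 1970.
\bibitem{sagan} B. E. Sagan, \emph{The Symmetric Group}, 2nd ed. Springer, 2001.
\bibitem{sinkhorn} R. Sinkhorn, ``Diagonal equivalence to matrices with
prescribed row and column sums,'' \emph{Amer. Math. Monthly}, vol.~74, 1967.
\bibitem{watanabe} S. Watanabe, ``Expurgation exponent of leaked information in
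privacy amplification for binary sources,'' arXiv:1208.3017.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol.~54, 1975.
\bibitem{ysp} W. Yang, R. F. Schaefer, and H. V. Poor, ``Wiretap channels:
Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~65,
2019, arXiv:1706.03866.
\end{thebibliography}

\end{document}
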